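\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent{\sc #1}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak}

\begin{document}

\begin{center}
{\Large\bf Near-Optimal Stiffness Mitigation in Gaussian\\[1mm]
Particle Flow Filters with Constant Diffusion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dai and Daum mitigate the stiffness of a stochastic particle flow by minimizing a surrogate cost over normalized linear log-homotopies. We minimize the stiffness ratio itself, over all Gaussian homotopies, for a Gaussian prior and posterior and a prescribed constant diffusion matrix. Two matrix inequalities in two scalar unknowns determine the infimum within a factor of $15$ in every dimension, and exactly when the two covariances and the diffusion matrix are simultaneously diagonalizable. The homotopies are explicit. When the diffusion is positive definite and only part of the state is measured, the optimal ratio is logarithmic in the measurement precision, whereas it is at least linear for every normalized linear log-homotopy, including that of Dai and Daum. As the precision grows in this setting, one closed-form homotopy is asymptotically optimal for the stiffness ratio and for both the peak and the integral of the spectral radius of the Jacobian.
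\end{abstract}

{\bf Keywords.} particle flow filters, homotopy, stiffness ratio, optimal control, covariance steering, matrix inequalities

\medskip

\section{Introduction}

Let $p_0$ be a prior density and $p_1$ the corresponding posterior. A particle flow filter \cite{DH2007} moves samples along a homotopy between them, usually a linear log-homotopy
\begin{equation}
\log p(x,\lambda)=\alpha(\lambda)\log p_0(x)+\beta(\lambda)\log p_1(x)-\log\Gamma(\lambda),\qquad \lambda\in[0,1].
\label{loghom}
\end{equation}
Here $\alpha(0)=\beta(1)=1$, $\alpha(1)=\beta(0)=0$, and $\Gamma$ normalizes the density. We call the homotopy \emph{normalized} if $\alpha+\beta=1$. The straight line $\beta=\lambda$ is the standard example. The equation that moves the particles is often stiff.

Dai and Daum \cite{DD} proposed to reduce the stiffness through the choice of homotopy. They work with Gaussian densities and measure stiffness by the ratio of the fastest to the slowest decay rate of the Jacobian of the drift. As a surrogate for this ratio they use the condition number $\kappa(M)$ of $M=-\nabla_x\nabla_x^T\log p$. Their main result \cite[Theorem 3.1]{DD} says that a normalized homotopy minimizing $\int_0^1[\dot\beta^2/2+\mu\kappa(M)]\,d\lambda$, with weight $\mu\ge0$, satisfies
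\begin{equation}
\ddot\beta^*=\mu\,\partial\kappa(M)/\partial\beta,\qquad \beta^*(0)=0,\quad\beta^*(1)=1.
\label{bvp}
\end{equation}
They point out that the surrogate differs from the quantity of interest, and they leave homotopies other than (\ref{loghom}) for future work.

This paper treats the stiffness ratio itself and allows every Gaussian path from $p_0$ to $p_1$. The diffusion matrix $Q$ is prescribed and constant, as in the experiment of \cite{DD}. Let $P_0$ and $P_1$ be the prior and posterior covariances. We show that the ratio can stay at most $R$ only if
\begin{equation}
a^RP_0+b^RQ\ \le\ P_1\ \le\ aP_0+bQ
\label{main}
\end{equation}
for some $0<a\le b\le1$. Conversely, (\ref{main}) yields a homotopy with ratio at most $15R$, or at most $(1+\varepsilon)R$ if the three matrices are simultaneously diagonalizable. For $Q>0$ and a partial measurement of precision $\nu\to\infty$, we find the optimal ratio, which has order $\log\nu$, with its leading constant. The ratio for any solution of (\ref{bvp}) has order at least $\nu$.

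Other work on the stiffness of particle flows concerns the integration method \cite{Cro,DH2014} or the choice of $Q$ on the straight line \cite{DD2023,DDHN,ZKAM}. Remark 3.2 makes a comparison with the latter. For flows without diffusion, schedules that reduce the Lipschitz constant of the drift are studied in \cite{BKHOP,CVX,TRZM}, and the log-linear variance path is known to minimize it \cite{CVX,CNBNV}. The spectral spread of the gain in covariance control is minimized in \cite{SEAG}. We use the log-linear path as a building block. The new difficulty is the prescribed diffusion, which has to be balanced by contraction and need not commute with $P_0$ and $P_1$.

Section 2 defines the flows and the measures of stiffness. Section 3 states the main results, Section 4 evaluates them on two examples, and Section 5 concludes. The Appendix contains the proofs.

\medskip\noindent{\em Notations.}
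For symmetric matrices, $X\ge Y$ and $X>Y$ mean that $X-Y$ is positive semi-definite and positive definite, respectively. The extreme eigenvalues of a matrix with real spectrum are $\lambda_{\min}$ and $\lambda_{\max}$. A dot denotes $d/d\lambda$, and statements about derivatives of Lipschitz functions hold almost everywhere. The Gaussian law with mean $m$ and covariance $P$ is $N(m,P)$.

\section{Stochastic Particle Flow Through Gaussian Homotopy}

We use the following assumptions.
\begin{description}
\item[(A1)] $p_i=N(m_i,P_i)$ on $\mathbb R^n$ with $P_i>0$ for $i=0,1$, and $Q\ge0$ is a given constant matrix.
\item[(A2)] There is an invertible $C$ such that $CP_0C^T$, $CP_1C^T$ and $CQC^T$ are diagonal.
\end{description}
Assumption (A1) is in force throughout, and (A2) only where stated. The latter holds, for instance, if $Q$ is a linear combination of $P_0$ and $P_1$. In a Bayesian update with a linear Gaussian likelihood $h$,
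\begin{equation}
P_1^{-1}=A+B,\qquad A=P_0^{-1},\quad B=-\nabla_x\nabla_x^T\log h\ge0.
\label{bayes}
\end{equation}
The matrix $B$ is singular whenever the measurement has fewer than $n$ components. We assume (\ref{bayes}) only where stated.

A \emph{Gaussian homotopy} is a family $N(m(\lambda),P(\lambda))$ from $p_0$ to $p_1$ with $m$ and $P>0$ Lipschitz on $[0,1]$. Under (A1), every homotopy (\ref{loghom}) with Lipschitz $\alpha,\beta$ is of this kind. With $M=P^{-1}$ and a standard Brownian motion $w_\lambda$, the associated flow is
\begin{equation}
dx=[\dot m+F(x-m)]\,d\lambda+Q^{1/2}dw_\lambda,\qquad F=-\tfrac12DM,\quad D=Q-\dot P.
\label{flow}
\end{equation}
The next lemma is routine. Its first part is standard in covariance steering \cite{CGP}, and its last part extends the Lyapunov identity of \cite{DD2021,DD}.

\head{Lemma 2.1.} {\em If $x(0)\sim p_0$, then $x(\lambda)\sim N(m(\lambda),P(\lambda))$. For a homotopy (\ref{loghom}) with $\alpha+\beta\ne0$, (\ref{flow}) is the flow of \cite[Theorem 2.1]{DD}. If $\tilde x$ is the difference of two solutions driven by the same noise, then $V=\tilde x^TM\tilde x$ satisfies $\dot V=-\tilde x^TMQM\tilde x$.}

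\medskip
The mean does not affect $F$, so we identify a homotopy with $P(\cdot)$. The matrix $-2F$ is similar to the symmetric matrix $P^{-1/2}DP^{-1/2}$. Its extreme eigenvalues $r_-(\lambda)\le r_+(\lambda)$ are therefore the best constants in
\[
r_-P\le D\le r_+P.
\]
Put $r=\max\{|r_-|,|r_+|\}$, which is twice the spectral radius of $F$. Define
\[
\cR=\inf\{R\ge1:\ r_-\ge0\text{ and }r_+\le Rr_-\text{ a.e.}\},\qquad
\cL=\operatorname*{ess\,sup}_{[0,1]}r,\qquad \cS=\int_0^1r\,d\lambda,
\]
with $\inf\emptyset=\infty$. Thus $\cR$ is the largest value along the flow of the stiffness ratio $R_{\rm stiff}$ of \cite{DD}. The \emph{peak rate} $\cL$ and the \emph{total rate} $\cS$ are the usual linear-stability indicators of the work of an explicit method with fixed and variable steps, respectively. Controlling them guards against lowering the ratio merely by making all modes fast. All three quantities are invariant under linear changes of coordinates.

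A finite ratio implies stability. Indeed, $D\ge0$ gives $P\le P_0+Q$, so $\dot V\le-\lambda_{\min}(Q(P_0+Q)^{-1})V$ by Lemma 2.1.

Our homotopies may have corners, and intervals on which $F=0$. Neither feature affects the optimal values.

\head{Lemma 2.2.} {\em Let $P_1\ne P_0+Q$ and $\varepsilon>0$. Any Gaussian homotopy with $\cR<\infty$ can be replaced by a smooth one for which all eigenvalues of $F$ are strictly negative at every $\lambda$, with each of $\cR,\cL,\cS$ multiplied by at most $1+\varepsilon$.}

\head{Remark 2.1.} Suppose that another drift $f$, with bounded Jacobian, produces the same homotopy with the same $Q$. It\^o's formula and Gaussian integration by parts give $\dot P=\bar FP+P\bar F^T+Q$, where $\bar F$ is the expected Jacobian of $f$. Hence $F$ is the self-adjoint part of $\bar F$ in the inner product $y^TMz$. In this inner product, $f$ has Lipschitz constant at least $r/2$ and contraction rate at most $r_-/2$. Our lower bounds therefore cover such drifts if their ratio is read as the Lipschitz constant divided by the contraction rate. Eigenvalues alone are unsuitable in that generality, since a skew term can equalize their real parts \cite{LNP} without changing the contraction rate.

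\section{Stiffness Mitigation Through Gaussian Homotopy}

Let $R^*$ be the infimum of $\cR$ over all Gaussian homotopies. Call a pair $R\ge1$, $S\ge0$ \emph{admissible} if (\ref{main}) holds for some $a,b$ with
\[
e^{-S/R}\le a\le b\le1.
\]
Let $R_0$ be the infimum of those $R\ge 1$ for which (\ref{main}) has a solution $0<a\le b\le1$. Our main result describes the trade-off between the ratio and the total rate.

\head{Theorem 3.1.} {\em Assume (A1).
\begin{itemize}
\item[(1)] If a Gaussian homotopy has $\cR\le R$ and $\cS\le S$, then $(R,S)$ is admissible.
\item[(2)] If $(R,S)$ is admissible, then some Gaussian homotopy has $\cR\le15R$ and $\cS\le15S$.
\item[(3)] Under (A2), the factor $15$ can be replaced by $1+\varepsilon$ for every $\varepsilon>0$.
\end{itemize}
In particular $R_0\le R^*\le15R_0$, and $R^*=R_0$ under (A2).}

\head{Remark 3.1.} For fixed $R$, (\ref{main}) is a convex condition on $(a,b)$, and it weakens as $R$ grows. So $R_0$ can be found by bisection on a convex feasibility problem in two variables. The harder part of the theorem is (2). A matrix between $0$ and $X+Y$ need not be the sum of one between $0$ and $X$ and one between $0$ and $Y$. The required contraction therefore cannot simply be divided among the stages of the flow. Lemma A.2 distributes it by means of a parallel sum of matrices \cite{AD}.

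\medskip
Under (A2), the trade-off between the ratio and the peak rate can also be found exactly. For $t_1,t_2\ge0$ with $t_1+t_2\le1$ and for $\gamma>0$, put
\[
\Pi(\gamma)=e^{-\gamma(t_1+t_2)}P_0+\Big[(1-t_1-t_2)e^{-\gamma t_2}+\frac{1-e^{-\gamma(t_1+t_2)}}{\gamma}\Big]Q.
\]

\head{Theorem 3.2.} {\em Assume (A1), and let $R\ge1$, $L>0$.
\begin{itemize}
\item[(1)] If a Gaussian homotopy has $\cR\le R$ and $\cL\le L$, then for some $t_1,t_2$ as above
\begin{equation}
\Pi(L)\le P_1\le\Pi(L/R).
\label{peak}
\end{equation}
\item[(2)] Under (A2), (\ref{peak}) implies that some Gaussian homotopy has $\cR\le R$, $\cL\le L$ and $\cS\le L(t_1+t_2)$. Its Jacobian $F$ is one constant matrix on $[0,t_1]\cup[1-t_2,1]$ and is zero in between.
\end{itemize}}

Under (A2), it is thus optimal to contract, diffuse freely, and contract again. For precise measurements the last two stages suffice, even without (A2). Denote
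\[
\Lambda=\lambda_{\max}(QP_1^{-1}),\qquad
c_-=\lambda_{\min}((P_0+Q)P_1^{-1}),\qquad c_+=\lambda_{\max}((P_0+Q)P_1^{-1}).
\]
Note that $c_->1$ if (\ref{bayes}) holds and $Q>0$. Given $L>\Lambda$, set
\[
\ell=\log\frac{c_+}{1-\Lambda/L},\quad \theta=\frac{\ell}{L},\quad
U_0=P_0+(1-\theta)Q-\frac QL,\quad U_1=P_1-\frac QL,
\]
and define
\begin{equation}
P(\lambda)=\begin{cases}
P_0+\lambda Q,&\lambda\le1-\theta,\\[1mm]
Q/L+U_1^{1/2}\big(U_1^{-1/2}U_0U_1^{-1/2}\big)^{(1-\lambda)/\theta}U_1^{1/2},&\lambda\ge1-\theta.
\end{cases}
\label{two}
\end{equation}
The second stage is the log-linear path \cite{CVX,CNBNV}, shifted by $Q/L$ to absorb the diffusion.

\head{Theorem 3.3.} {\em Assume (A1) and $c_->1$.
\begin{itemize}
\item[(1)] Every Gaussian homotopy satisfies
\[
\cR\ge\frac{\log\Lambda}{\log c_-},\qquad\cL\ge\Lambda-1,\qquad\cS\ge\log\lambda_{\max}(P_0P_1^{-1}).
\]
\item[(2)] If $L>\Lambda$ and $(1-\theta)c_->1$, which holds for all large $L$, then (\ref{two}) is a Gaussian homotopy with
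\[
\cR\le\frac{\ell}{\log((1-\theta)c_-)},\qquad\cL\le L,\qquad\cS\le\ell.
\]
In particular $R^*\le\log c_+/\log c_-$.
\end{itemize}}

No such logarithmic bound holds within the family (\ref{loghom}).

\head{Theorem 3.4.} {\em Assume (A1) and (\ref{bayes}), with $Q>0$ and $B$ singular. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $x^TAQAx/x^TAx$ over nonzero $x\in\ker B$.
\begin{itemize}
\item[(1)] Every normalized linear log-homotopy has $\cR\ge(\Lambda-1)/\rho_-$. This includes the homotopies given by (\ref{bvp}), for any $\mu$ and any matrix norm.
\item[(2)] Every linear log-homotopy, normalized or not, has $\cR\ge\rho_+/\rho_-$.
\end{itemize}}

\head{Corollary 3.1.} {\em Assume (A1) and (\ref{bayes}). Fix $P_0$, $Q>0$ and a nonzero singular $B_0\ge0$, and let $B=\nu B_0$ with $\nu\to\infty$. Then $c_-$ has a limit $c_\infty\in(1,\infty)$. The homotopy (\ref{two}) with $L=(1+1/\log\nu)\Lambda$ satisfies
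\[
\cR\sim\frac{\log\nu}{\log c_\infty},\qquad\cL\sim\nu\lambda_{\max}(QB_0),\qquad\cS\sim\log\nu,
\]
and each of these is $1+o(1)$ times its infimum over all Gaussian homotopies. Every normalized linear log-homotopy has $\cR\ge(1-o(1))\,\nu\lambda_{\max}(QB_0)/\rho_-$.}

\head{Remark 3.2.} If $Q$ may be chosen as well, the problem becomes elementary. Assume (\ref{bayes}) with $B\ne0$, and take
\[
L_0=\log\lambda_{\max}(P_0P_1^{-1}),\qquad Q=\frac{L_0(P_1-e^{-L_0}P_0)}{1-e^{-L_0}}\ge0.
\]
The solution of $\dot P=Q-L_0P$ joins $P_0$ to $P_1$ with $\cR=1$ and $\cL=\cS=L_0$. These values are minimal, because $\cL\ge\cS$ and the proof of the bound on $\cS$ in Theorem 3.3(1) works for any $Q(\lambda)\ge0$. On the straight line, $MDM=MQM+B\ge B$, so $\cL\ge\lambda_{\max}(P_0B)=e^{L_0}-1$ for every $Q(\lambda)\ge 0$. This applies in particular to the optimized diffusions of \cite{DD2023,ZKAM}.

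\section{Numerical Examples}

Both examples are evaluated from closed-form expressions.

First let $n=2$, $P_0=Q=I$ and $B=\diag(\nu,0)$. Then $\Lambda=1+\nu$, $c_-=2$, $c_+=2(1+\nu)$ and $\rho_-=1$. Condition (\ref{main}) reads $a^R+b^R\le1/(1+\nu)$ and $a+b\ge1$. By convexity the best choice is $a=b=1/2$, so Theorem 3.1 gives
\[
R^*=1+\log_2(1+\nu).
\]
On the straight line, $-2F$ has eigenvalues $1$ and $1+\lambda\nu+\nu/(1+\lambda\nu)$, so $\cR<\nu+2$. By Theorem 3.4(1), every normalized linear log-homotopy has $\cR\ge\nu$. Solving (\ref{bvp}) therefore lowers $\cR$ by less than $2$ here. Table 1 gives the values for $\nu=10^6$.

\begin{table}[h]
\centering
\caption{The first example with $\nu=10^6$}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
homotopy&$\cR$&$\cL$&$\cS$\\\hline
straight line&$\approx10^6$&$\approx10^6$&$\approx5\times10^5$\\\hline
any normalized linear log-homotopy&$\ge10^6$&$\ge10^6$&$\ge13.8$\\\hline
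(\ref{two}) with $L=1.1\Lambda$&$\le24.4$&$\le1.11\times10^6$&$\le17.0$\\\hline
any Gaussian homotopy&$\ge20.9$&$\ge10^6$&$\ge13.8$\\\hline
\end{tabular}
\end{table}

The second example shows that dropping the normalization does not close the gap. Let $n=3$, $Q=I$, $P_0=\diag(1,1/\nu,1)$ and $B=\diag(0,0,1)$, with $\nu\ge3$. Here $\rho_+/\rho_-=\nu$, so every homotopy (\ref{loghom}) has $\cR\ge\nu$. Since $\Lambda=\nu$, $c_-=2$ and $c_+=1+\nu$, Theorem 3.3 gives
\[
\log_2\nu\le R^*\le\log_2(1+\nu).
\]

\section{Conclusions}

For Gaussian densities and constant diffusion, the inequalities (\ref{main}) determine the least stiffness ratio of a Gaussian homotopy up to a universal factor, and exactly under (A2). The optimum can be exponentially smaller than the ratio of every linear log-homotopy. For $Q>0$ and increasingly precise partial measurements, the homotopy (\ref{two}) achieves an exponential gain over (\ref{bvp}) while keeping the peak and total rates asymptotically minimal.

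We have not optimized the factor $15$, and the exact value of $R^*$ without (A2) remains undetermined. Non-Gaussian homotopies and prescribed $\lambda$-dependent diffusions are not treated. The results concern the Jacobian of the flow and do not bound the error of a particular discretization.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}

Two lemmas come first. One supplies the lower bounds, and the other contains the main construction.

\medskip\noindent{\bf Lemma A.1.} {\em Let $P$ be a Gaussian homotopy, let $g\ge0$ be bounded and measurable, and put $\phi(\lambda)=\exp(-\int_\lambda^1g)$. If $D\ge gP$ a.e., then
\[
P_1\le\phi(0)P_0+\Big(\int_0^1\phi\Big)Q.
\]
If $D\le gP$ a.e., the reverse inequality holds.}

\medskip
{\bf Proof}: Integrate $\frac{d}{d\lambda}(\phi P)=\phi Q-\phi(D-gP)$ over $[0,1]$. Q.E.D.

\medskip\noindent{\bf Lemma A.2.} {\em Let $R\ge1$ and $0<a\le b\le e^{-1/(2R)}$. Put $\eta=\min\{a^R,1/2\}$ and $\zeta=\min\{b^R,1/2\}$. If
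\[
\eta P_0+\zeta Q\le P_1\le aP_0+bQ,
\]
then some Gaussian homotopy has $\cR\le14.5R$ and $\cS\le14.5R\log(1/a)$.}

\medskip
{\bf Proof}: We work in an auxiliary variable $\sigma\in[0,1]$, and a prime denotes $d/d\sigma$.

\emph{Step 1: a scalar rate.} Put $\sigma_0=\eta/(1+\eta)$, $\chi(\sigma)=\min\{\sigma/\sigma_0,1\}$ and
\[
k(\sigma)=\frac{\chi'}{1+\eta-\chi}+\frac{2\chi}{\sigma}+\frac{2(1-\zeta)}{1-\sigma+\zeta\sigma}.
\]
This function is positive and bounded. The integrals of its three terms over $[0,1]$ are $\log(1/\sigma_0)$, $2+2\log(1/\sigma_0)$ and $2\log(1/\zeta)$. The first term vanishes for $\sigma>\sigma_0$, and $\chi\le 1$, so
\begin{equation}
\int_\sigma^1k\le3\log(1/\sigma)+2\log(1/\zeta).
\label{tail}
\end{equation}
Let $u=R\log(1/a)$ and $v=R\log(1/b)$. Since $u\ge v\ge1/2$,
\[
\log(1/\sigma_0)=\max\{\log(1+e^u),\log3\}\le2.2u,\qquad
\log(1/\zeta)=\max\{v,\log2\}\le1.4v.
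\]
Hence $\int_0^1k\le6.6u+4u+2.8u=13.4u$. Define
\[
K=13.5R,\qquad\Phi(\sigma)=\exp\Big(-\frac1K\int_\sigma^1k\Big),\qquad
\tilde a=\Phi(0),\qquad\tilde b=\Big(\int_0^1\frac{d\sigma}{\Phi}\Big)^{-1}.
\]
Then $\log(1/\tilde a)\le13.4u/K<\log(1/a)$. By (\ref{tail}), $1/\tilde b\le\zeta^{-2/K}K/(K-3)$, and therefore
\[
\log(1/\tilde b)\le\frac{2\log(1/\zeta)+3}{K-3}\le\frac{8.8v}{10.5R}<\log(1/b).
\]
Thus $a<\tilde a\le1$ and $b<\tilde b\le1$.

\emph{Step 2: a matrix path.} Put $G=\tilde bQ$, $X(\sigma)=\tilde aP_0+\sigma G$ and $X_1=X(1)$. The hypothesis, Step 1 and $\eta\le\zeta$ give
\[
P_1<X_1,\qquad P_1\ge\eta X_1,\qquad P_1\ge\zeta G.
\]
Define
\[
Y_1=(X_1-P_1)^{-1}-X_1^{-1},\qquad Y(\sigma)=Y_1+X^{-1}-X_1^{-1},\qquad E(\sigma)=(X^{-1}+Y)^{-1}.
\]
Since $0<X\le X_1$, we have $Y\ge Y_1>0$. So $E$ is smooth and positive definite, and $E(1)=X_1-P_1$.

Applying $(1-z)^{-1}\ge1+z$ to the eigenvalues of $X_1^{-1/2}P_1X_1^{-1/2}$ gives $Y_1\ge X_1^{-1}P_1X_1^{-1}$. We use this in two ways. First, $P_1\ge\eta X_1$ implies
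\[
Y\ge\eta X^{-1}+(1-\eta)(X^{-1}-X_1^{-1})\ge\eta X^{-1},
\]
and hence
\begin{equation}
X\ge(1+\eta)E.
\label{XE}
\end{equation}
Second, $P_1\ge\zeta G$ implies
\begin{equation}
Y\ge\zeta X_1^{-1}GX_1^{-1}+X^{-1}-X_1^{-1}\ge\sigma(1-\sigma+\zeta\sigma)X^{-1}GX^{-1}.
\label{Y}
\end{equation}
The last inequality involves only $P_0$ and $Q$, which can be diagonalized by one congruence. If $x,x_1,q$ are corresponding diagonal entries of $X,X_1,G$, then $x_1-x=(1-\sigma)q$ and
\[
\frac{\zeta q}{x_1^2}+\frac1x-\frac1{x_1}=\frac q{x^2}\Big[\zeta\Big(\frac x{x_1}\Big)^2+(1-\sigma)\frac x{x_1}\Big].
\]
Since $x/x_1\ge\sigma$, this proves (\ref{Y}).

Now $(E^{-1})'=-2X^{-1}GX^{-1}$, so $E'=2EX^{-1}GX^{-1}E$. Expanding $E^{-1}=X^{-1}+Y$ gives $E^{-1}(X-E)E^{-1}=Y+YXY$, so $EYE\le X-E$. Together with (\ref{Y}), this yields
\begin{equation}
0\le E'\le\frac{2(X-E)}{\sigma(1-\sigma+\zeta\sigma)}
=\Big[\frac2\sigma+\frac{2(1-\zeta)}{1-\sigma+\zeta\sigma}\Big](X-E).
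\label{Eprime}
\end{equation}
Let $Z=X-\chi E$. Then $Z(0)=\tilde aP_0$, $Z(1)=P_1$ and $Z\ge X-E$. By (\ref{XE}), also $Z\ge(1+\eta-\chi)E>0$. Hence (\ref{Eprime}) gives
\begin{equation}
0\le G-Z'=\chi'E+\chi E'\le kZ.
\label{Z}
\end{equation}

\emph{Step 3: the homotopy.} The map $\lambda(\sigma)=\tilde b\int_0^\sigma1/\Phi$ is a bi-Lipschitz bijection of $[0,1]$. Define $P(\lambda(\sigma))=Z(\sigma)/\Phi(\sigma)$. This is a Gaussian homotopy from $P_0$ to $P_1$. From $d\sigma/d\lambda=\Phi/\tilde b$ and $\Phi'=k\Phi/K$ we obtain
\[
D=Q-\dot P=\frac{G-Z'}{\tilde b}+gP,\qquad g=\frac{k\Phi}{K\tilde b}.
\]
By (\ref{Z}), $gP\le D\le(K+1)gP$. Finally, $K+1\le14.5R$ and
\[
\int_0^1g\,d\lambda=\frac1K\int_0^1k\,d\sigma<\log(1/a).
\]
Both bounds follow. Q.E.D.

\pf{Proof of Lemma 2.1}

The equation is linear, so $x(\lambda)$ is Gaussian. Its mean is $m$. Its covariance is $P$ because $FP+PF^T+Q=Q-D=\dot P$.

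Since $\dot M=-M\dot PM$, we have $F=-\frac12(QM+M^{-1}\dot M)$. For (\ref{loghom}), put $s=\alpha+\beta$ and $B=P_1^{-1}-P_0^{-1}$. Then $M=sP_0^{-1}+\beta B$, and
\[
F=-\frac12QM-\frac{\alpha\dot\beta-\dot\alpha\beta}{2s}M^{-1}B-\frac{\dot s}{2s}I.
\]
This is the Jacobian of the affine drift in \cite{DD}. The two drifts produce the same mean, so they coincide.

Lastly, $F^TM+MF+\dot M=-M(D+\dot P)M=-MQM$, which gives $\dot V$. Q.E.D.

\pf{Proof of Lemma 2.2}

Put $R=\cR$ and $g=r_+/R$, so that $gP\le D\le RgP$. Since $\int_0^1 D=P_0+Q-P_1\ne0$, we have $\int_0^1 g>0$. Let $H=\int_0^1P/\int_0^1g$, and choose $c$ with $H\le cP$ on $[0,1]$. For small $\delta>0$ set
\[
D_\delta=D+\delta(P-gH),\qquad g_\delta=(1-c\delta)g+\delta.
\]
Then $\int_0^1D_\delta=\int_0^1D$ and $g_\delta P\le D_\delta\le(1-c\delta)^{-1}Rg_\delta P$.

Extend these functions by reflection at $0$ and $1$. Convolve $D_\delta$ and $g_\delta$ with a smooth even probability density supported in $[-\delta,\delta]$, obtaining $\tilde D$ and $\tilde g\ge\delta$. This preserves integrals over $[0,1]$. Hence $\tilde P(\lambda)=P_0+\lambda Q-\int_0^\lambda\tilde D$ is smooth, ends at $P_1$, and equals $P+O(\delta)$ uniformly. As $P$ is Lipschitz and uniformly positive definite,
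\[
(1-O(\delta))\,\tilde g\tilde P\le\tilde D\le(1+O(\delta))\,R\tilde g\tilde P.
\]
The supremum and the integral of $\tilde g$ exceed the essential supremum and the integral of $g$ by at most $\delta$. Take $\delta$ small, and take the mean affine in $\lambda$. Q.E.D.

\pf{Proof of Theorem 3.1}

The proof uses part (2) of Theorems 3.2 and 3.3. Those parts are proved below independently of this theorem.

\emph{Part (1).} Put $g=r_+/R$, so that $gP\le D\le RgP$, and let $\phi(\lambda)=\exp(-\int_\lambda^1g)$. Lemma A.1, applied to $g$ and to $Rg$, gives
\begin{equation}
\phi(0)^RP_0+\Big(\int_0^1\phi^R\Big)Q\le P_1\le\phi(0)P_0+\Big(\int_0^1\phi\Big)Q.
\label{env}
\end{equation}
Take $a=\phi(0)=e^{-\cS/R}\ge e^{-S/R}$ and $b=\int_0^1\phi\in[a,1]$. Jensen's inequality gives $\int_0^1\phi^R\ge b^R$, and (\ref{main}) follows.

\emph{A reduction for parts (2) and (3).} Let $a,b$ witness admissibility. If $a=1$, then $P_1=P_0+Q$, and $P=P_0+\lambda Q$ has $\cR=1$ and $\cS=0$.

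If $a<1$, choose $\omega\in(1/(1+\varepsilon),1)$ and replace $(R,a,b)$ by $((1+\varepsilon)R,a^\omega,b^\omega)$. Both inequalities in (\ref{main}) become strict, because $P_0>0$. If the new $b$ equals $1$, decrease it slightly. The new value of $R\log(1/a)$ is at most $(1+\varepsilon)S$.

We may therefore assume that $0<a\le b<1$ and that (\ref{main}) is strict. It suffices to obtain $\cR\le cR$ and $\cS\le cR\log(1/a)$, with $c=14.5$ in general and $c=1$ under (A2).

\emph{Part (2).} If $1-b\ge1/(2R)$, then $b\le e^{-1/(2R)}$ and Lemma A.2 applies. Otherwise put
\[
\delta=\min\Big\{1-a,\frac1{2R}\Big\},\qquad t=\frac{1-b}{\delta}\in(0,1],\qquad
\hat Q=tQ,\qquad\hat P_1=P_1-(1-t)Q.
\]
Since $b=1-t\delta$ and $b^R\ge1-Rt\delta$, (\ref{main}) implies
\begin{equation}
a^RP_0+(1-R\delta)\hat Q\le\hat P_1\le aP_0+(1-\delta)\hat Q.
\label{cut}
\end{equation}
In particular $\hat P_1>0$. Suppose that $\hat P$ is a homotopy from $P_0$ to $\hat P_1$ for the diffusion $\hat Q$. Define
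\[
P(\lambda)=\hat P(\lambda/t)\quad(\lambda\le t),\qquad P(\lambda)=\hat P_1+(\lambda-t)Q\quad(\lambda\ge t).
\]
Then $D(\lambda)=\hat D(\lambda/t)/t$ before time $t$, and $D=0$ afterwards. So $P$ has the same $\cR$ and $\cS$ as $\hat P$, and it remains to find $\hat P$.

If $\delta=1/(2R)$, then $a\le1-\delta\le e^{-1/(2R)}$ and $1-R\delta=1/2$. By (\ref{cut}), Lemma A.2 applies with $1-\delta$ in place of $b$.

If $\delta=1-a$, then $a^R\ge1-R\delta\ge1/2$, and (\ref{cut}) gives
\[
(1-R\delta)(P_0+\hat Q)\le\hat P_1\le a(P_0+\hat Q).
\]
For these data, $c_-\ge1/a$ and $\log c_+\le-\log(1-R\delta)\le2R\delta\le2R\log(1/a)$. Theorem 3.3(2) with large $L$ then gives $\cR\le3R$ and $\cS\le3R\log(1/a)$.

\emph{Part (3).} Take $t_1=\gamma^{-1}\log(b/a)$, $t_2=\gamma^{-1}\log(1/b)$ and $L=R\gamma$. As $\gamma\to\infty$,
\[
\Pi(L)\to a^RP_0+b^RQ,\qquad\Pi(L/R)\to aP_0+bQ.
\]
By strictness, (\ref{peak}) holds for large $\gamma$. Theorem 3.2(2) gives $\cR\le R$ and $\cS\le L(t_1+t_2)=R\log(1/a)$. Q.E.D.

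\pf{Proof of Theorem 3.2}

\emph{Part (1).} We use a single-crossing argument of the type in \cite{KN}. Let $g$ and $\phi$ be as in (\ref{env}), and put $a=\phi(0)$ and $\gamma=L/R$. Then $0\le g\le\gamma$ and $a\ge e^{-\gamma}$. For $\tau\in[a,1]$ define
\[
\psi_\tau(\lambda)=\max\big\{e^{-\gamma(1-\lambda)},\ \min\{\tau,ae^{\gamma\lambda}\}\big\}.
\]
We have $a\le\phi\le1$ and $e^{-\gamma(1-\lambda)}\le\phi\le ae^{\gamma\lambda}$, so $\psi_a\le\phi\le\psi_1$. By continuity, some $\psi=\psi_\tau$ satisfies $\int_0^1\psi=\int_0^1\phi$.

Where $\psi>\tau$, we have $\psi=e^{-\gamma(1-\lambda)}\le\phi$. Where $\psi<\tau$, we have $\psi=ae^{\gamma\lambda}\ge\phi$. Thus $(\psi^{R-1}-\tau^{R-1})(\phi-\psi)\ge0$, and convexity gives
\[
\int_0^1(\phi^R-\psi^R)\ge R\int_0^1\psi^{R-1}(\phi-\psi)\ge R\tau^{R-1}\int_0^1(\phi-\psi)=0.
\]
Since $\psi(0)=a$, (\ref{env}) holds with $\psi$ in place of $\phi$.

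Put $t_1=\gamma^{-1}\log(\tau/a)$ and $t_2=\gamma^{-1}\log(1/\tau)$, so that $t_1+t_2\le1$. The function $\psi$ equals $ae^{\gamma\lambda}$ on $[0,t_1]$, $\tau$ on $[t_1,1-t_2]$, and $e^{-\gamma(1-\lambda)}$ on $[1-t_2,1]$. Evaluating the integrals turns (\ref{env}) into (\ref{peak}).

\emph{Part (2).} Use coordinates in which $P_0,P_1,Q$ are diagonal. By (\ref{peak}) and continuity, for each $i$ there is $\gamma_i\in[L/R,L]$ with $\Pi(\gamma_i)_{ii}=(P_1)_{ii}$. Let $J=[0,t_1]\cup[1-t_2,1]$, and solve
\[
\dot y_i=Q_{ii}-\gamma_i\mathbf 1_J\,y_i,\qquad y_i(0)=(P_0)_{ii}.
\]
Then $y_i>0$ and $y_i(1)=\Pi(\gamma_i)_{ii}$. So $P=\diag(y_i)$ is a Gaussian homotopy with $-2F=\mathbf 1_J\diag(\gamma_i)$, which gives all the claims. Q.E.D.

\pf{Proof of Theorem 3.3}

\emph{Part (1).} Suppose $R=\cR<\infty$. Theorem 3.1(1) gives $b^RQ\le P_1\le b(P_0+Q)$ for some $b>0$. Hence $\Lambda\le b^{-R}\le c_-^R$, which is the first bound.

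Every homotopy satisfies $D\le rP$. Lemma A.1 with $g=r$ gives
\[
P_1\ge e^{-\cS}P_0+\Big(\int_0^1e^{-\cL(1-\lambda)}d\lambda\Big)Q\ge e^{-\cS}P_0+\frac{Q}{1+\cL}.
\]
The other two bounds follow by dropping either term on the right.

\emph{Part (2).} Put $c=(1-\theta)c_->1$, and note that $0<\theta<1$. From $Q\le\Lambda P_1$ we get $U_1\ge(1-\Lambda/L)P_1>0$. Moreover,
\[
U_0\ge cP_1-Q/L\ge cU_1,\qquad U_0\le c_+P_1\le e^\ell U_1.
\]
So the spectrum of $U_1^{-1/2}U_0U_1^{-1/2}$ lies in $[c,e^\ell]$. The two pieces of (\ref{two}) agree at $1-\theta$, and $P(1)=P_1$.

On the first piece $D=0$. On the second, write $P=Q/L+U$ and put $g=\theta^{-1}\log c\le L$. Differentiating the matrix power gives $gU\le-\dot U\le LU$. Therefore
\[
gP\le Q+gU\le D\le Q+LU=LP.
\]
Thus $\cR\le L/g=\ell/\log c$, $\cL\le L$ and $\cS\le\theta L=\ell$. As $L\to\infty$, we have $\ell\to\log c_+$ and $\theta\to0$, which gives the remaining claims. Q.E.D.

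\pf{Proof of Theorem 3.4}

We may assume $R=\cR<\infty$. Since $MDM=MQM+\dot M$, the numbers $r_\pm$ are the extreme values of $x^T(MQM+\dot M)x/x^TMx$. Here $M=sA+\beta B$ with $s=\alpha+\beta$. For $x\in\ker B$ we have $Mx=sAx$. This forces $s>0$, and the quotient equals
\[
s\,\frac{x^TAQAx}{x^TAx}+\frac{\dot s}{s}.
\]
Consequently $r_-\le s\rho_-+\dot s/s$ and $r_+\ge s\rho_++\dot s/s$.

If $s\equiv1$, then $0\le r_+\le R\rho_-$, so $\cL\le R\rho_-$. Part (1) now follows from Theorem 3.3(1).

In general $s(0)=s(1)$, so $\dot s\le0$ on a set of positive measure. On that set, $r_+\le Rr_-$ gives
\[
s(R\rho_--\rho_+)\ge-(R-1)\dot s/s\ge0,
\]
which proves part (2). Q.E.D.

\pf{Proof of Corollary 3.1}

We have
\[
c_-=\min_{x\ne0}\frac{x^T(A+\nu B_0)x}{x^T(P_0+Q)^{-1}x}.
\]
This is nondecreasing in $\nu$, and it exceeds $1$ at $\nu=0$ because $Q>0$. Taking $x\in\ker B_0$ shows that it is bounded. Hence $c_\infty\in(1,\infty)$ exists.

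Next, $\Lambda\sim\nu\lambda_{\max}(QB_0)$, and both $c_+$ and $\lambda_{\max}(P_0P_1^{-1})$ are asymptotic to positive multiples of $\nu$. For the stated $L$,
\[
\ell=\log c_++\log(1+\log\nu)\sim\log\nu,\qquad\theta\to0.
\]
Each upper bound in Theorem 3.3(2) is therefore asymptotic to the corresponding lower bound in Theorem 3.3(1). The last assertion follows from Theorem 3.4(1). Q.E.D.

\end{document}
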